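\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nd}{N^{\dagger}}

\begin{document}

\title{A Square-Root Law for the Value of Centralized\\
Task Allocation in Networked Computing Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The value of centralized task allocation is usually measured by comparing selfish server selection with the best \emph{static} split of the traffic. A real controller can do much more, since it observes the queues and can hold, redirect and migrate tasks. We determine the largest possible gain of such a controller in edge-cloud systems with Poisson arrivals, exponential service, and any number of user groups, multi-core sites and path delays. If selfish users keep $u$ tasks in the system on average, then every non-anticipating policy that does not replicate tasks keeps at least $1/\int_0^1 t^{u-1}e^{u(1-t)}dt\sim\sqrt{2u/\pi}$. This bound is the best possible for every $u$. In the same model, the gain is at most $m+b$ up to an additive term, where $m$ is the number of cores and $b$ is the bandwidth-delay product. This extends the bound of Haviv and Roughgarden, and the factor is again tight. For general service times of finite variance, the square-root law holds against non-preemptive policies that do not know service times in advance, with a constant that depends on the variability and that we do not optimize.
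\end{abstract}

\section{Introduction}

Computing services run on facilities that range from small servers near the users to remote data centers. A provider can let users choose where to send their tasks, or it can deploy a controller that chooses for them. A controller needs monitoring and signaling, so the provider wants to know how much latency it can save.

Mancuso \emph{et al.}~\cite{Mancuso} study this question for one group of users and parallel servers at different distances. They compute the Nash equilibrium point (NEP) and the optimal vector of routing probabilities, and they evaluate the price of anarchy (PoA), which turns out to be small in their scenarios away from saturation. Two parts of the question remain open. No worst-case guarantee is given, and the known bound of $m$ for $m$ exponential servers~\cite{HR,WS} fails once servers lie at different distances. Moreover, the benchmark is a controller that never looks at the queues. A static PoA of 1 therefore says little about the value of control: in heavy traffic, $m$ identical servers have static PoA 1, yet a shared queue reduces their latency by a factor close to $m$.

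Here we compare the NEP with the best \emph{dynamic} policy, whose performance is generally unknown. Let $\Nd$ be the mean number of tasks in the system at the NEP, and let $N$ be the mean number under a centralized policy. By Little's law, $\eta=\Nd/N$ is the ratio of the mean latencies. All our results assume Poisson arrivals, and policies that neither see the future nor replicate tasks.

First, for exponential service we find the exact smallest value of $N$ compatible with a given $\Nd$, over all geographies, capacities, loads and policies (Theorem~\ref{th:main}). It implies
\begin{equation*}
\eta\le 1+\sqrt{\pi\Nd/2},\qquad \eta\le 2+\pi N/2,
\end{equation*}
and $\pi/2$ cannot be reduced. Thus centralization can at best reduce the population to about its square root, and a tenfold gain requires more than 50 tasks in the system at the NEP.

Second, again for exponential service, we prove $\Nd\le(m+b)N+b$, where $m$ counts the cores and $b$ is the bandwidth-delay product (Theorem~\ref{th:size}). Each unit of $b$ therefore weighs as much as one more server.

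Third, we prove a square-root law for all service distributions of finite variance, against non-preemptive policies that do not know service times in advance (Theorem~\ref{th:general}). Its exponent is exact for every distribution, but its constant is not.

Finally, for tasks that visit several M/M/1 queues in sequence, we show that the worst-case \emph{static} PoA is exactly $m+b$ (Theorem~\ref{th:static}).

Section~\ref{RELATED} reviews earlier work. Section~\ref{GENERAL} gives the model and the main results, Section~\ref{SPECIAL} treats static policies and examples, and Section~\ref{CONCS} concludes.

\section{Related Work}\label{RELATED}

Bell and Stidham~\cite{BS} compared individual and social optimization for parallel unobservable queues. Haviv and Roughgarden~\cite{HR} and Wu and Starobinski~\cite{WS} showed that the worst-case PoA of $m$ exponential servers is $m$. Both works have one user group and no delays. Stidham~\cite{Stidham} considers networks of queues in heavy traffic, and~\cite{GH} surveys the area. Fixed delays are added in~\cite{Mancuso}, and several sources are treated in~\cite{SK}. The dependence of the PoA on the demand is studied in~\cite{CDS}. The benchmark is static in all these papers.

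For general networks, Roughgarden~\cite{R03,R16} bounds the static PoA of M/M/1 links in terms of their spare capacity; see also the variational argument of~\cite{CSS}. A static square-root law follows directly from that approach. We record it in Section~\ref{SPECIAL} for comparison and do not claim it as new. That argument bounds the latency of each queue in terms of its throughput, which is not possible when routing depends on the state.

Anselmi and Gaujal~\cite{AG} allow the central router to remember its past decisions, but not to observe the queues. State-dependent routing to remote queues is studied in~\cite{HYY}. Lower bounds for all dynamic policies usually come from resource pooling, with dual prices identifying a bottleneck in heavy traffic~\cite{KL,HL}, or from the drift of a test function~\cite{BPT,ES}. We borrow both ideas. Indeed, with one group and no delays, the lower bounds of Theorems~\ref{th:main} and~\ref{th:size} follow from pooling the servers into one birth-death chain. With several groups and arbitrary delays there is no single pool. Our contribution is to show that the same chain remains extremal. We use the equilibrium latencies as prices, in a test function that covers all price levels at once. The extremal chain has the form of a critically loaded Erlang-A queue~\cite{GMR}.

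\section{General analysis}\label{GENERAL}

Finitely many groups of users generate independent Poisson streams of tasks, with rate $\Lambda_i>0$ for group $i$. Site $j\in\{1,\dots,n\}$ has $c_j$ identical cores, and $m=\sum_j c_j$. Its service times are i.i.d., with mean $1/\nu_j$ and finite coefficient of variation $C_j$. We write
\begin{equation*}
\mu_j=c_j\nu_j,\quad k_j=\frac{1+C_j^2}{2},\quad K=\max\{1,k_1,\dots,k_n\},
\end{equation*}
so $K=1$ for exponential service. The two-way delay between group $i$ and site $j$ is $d_{ij}\in[0,\infty]$, where $\infty$ means that the site is unavailable. A group may also use an uncongested cloud, with total latency $d_{i0}\in(0,\infty]$. The delays need not form a metric.

\subsection{The Nash equilibrium point}

As in~\cite{Mancuso}, users route each task at random without observing the queues, and sites serve tasks in order of arrival (FCFS). Let $x_{ij}$ be the rate that group $i$ sends to $j$, and $x_j=\sum_i x_{ij}<\mu_j$. Site $j$ is an M/G/$c_j$ queue. Denote its mean waiting time by $W_j$ and its mean sojourn time by $\ell_j=W_j+1/\nu_j$, and put $\ell_0=0$. The allocation is a NEP if there are numbers $\alpha_i$ such that, for all $i$ and all $j\ge0$,
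\begin{equation}
\alpha_i\le d_{ij}+\ell_j,\quad\text{with equality if }x_{ij}>0.
\label{eq:nep}
\end{equation}
We fix a NEP; from now on, $x_j$, $W_j$ and $\ell_j$ are its values. Its mean population, including tasks in transit, is
\begin{equation*}
\Nd=\sum_i\Lambda_i\alpha_i .
\end{equation*}
We set $\bar\alpha=\max_i\alpha_i$.

We do not assume that latencies are convex. We use only one fact about the M/G/$c$ queue: its mean wait under FCFS is no larger than when tasks are assigned to the cores independently and uniformly at random~\cite{Wolff,Daley}. By the Pollaczek--Khinchine formula, this says
\begin{equation}
(\mu_j-x_j)\,W_j\le k_j\,x_j/\nu_j .
\label{eq:pk}
\end{equation}
For exponential service, \eqref{eq:pk} also follows from the Erlang formula, since its left side is the probability of waiting.

The next lemma limits how much more service any controller can obtain from the sites than the NEP does.

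\begin{lemma}\label{lem:cap}
Let $0\le\beta_j\le c_j$ and $B=\sum_j\beta_j$. For every measurable $H:(0,\infty)\to[0,\bar H]$,
\begin{equation*}
\sum_{j=1}^n\nu_j\beta_j\int_0^{\ell_j}\!H\;\le\;\sum_i\Lambda_i\int_0^{\alpha_i}\!H+KB\bar H .
\end{equation*}
\end{lemma}

\begin{proof}
If $\nu_j\beta_j>x_j$, then \eqref{eq:pk} gives
\begin{align*}
(\nu_j\beta_j-x_j)\ell_j&=\beta_j-x_j/\nu_j+(\nu_j\beta_j-x_j)W_j\\
&\le\beta_j+(k_j-1)x_j/\nu_j\le K\beta_j .
\end{align*}
Hence, whether or not $\nu_j\beta_j>x_j$,
\begin{equation*}
\nu_j\beta_j\int_0^{\ell_j}H\le x_j\int_0^{\ell_j}H+K\beta_j\bar H .
\end{equation*}
Sum over $j$, write $x_j=\sum_ix_{ij}$, and use that $\ell_j\le\alpha_i$ whenever $x_{ij}>0$.
\end{proof}

\subsection{Centralized policies}

The system starts empty. At each instant, a \emph{policy} places every task in exactly one of three modes: stored, traveling, or in service on one core of an available site. A core serves at most one task at a time. A task of group $i$ may leave once it has completed service at some site $j$ and has traveled for a total time of at least $d_{ij}$. Travel may occur before or after service. The task may also leave through the cloud, once it has traveled for time $d_{i0}$.

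These rules favor the controller, because storage is available everywhere and travel toward one site counts toward all others. Decisions may use the entire history and private randomness, but not the future. Formally, the modes are predictable for a filtration in which the arrivals are Poisson.

With \emph{exponential service}, a task in service at site $j$ completes with intensity $\nu_j$, and the policy may preempt and migrate tasks at no cost. With general service we consider \emph{non-preemptive} policies. A service time is then drawn when the service starts, independently of the past, and may be disclosed to the controller at that moment.

Let $Z(t)$ be the number of tasks in the system, $P(t)$ the number traveling, $\beta_j(t)$ the number in service at site $j$, and $B(t)=\sum_j\beta_j(t)$. Then $B+P\le Z$. Define
\begin{equation*}
N=\liminf_{T\to\infty}\frac1T\int_0^T\E Z(t)\,dt,\qquad \eta=\frac{\Nd}{N}.
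\end{equation*}
The following lemma lets us avoid any assumption of stationarity.

\begin{lemma}\label{lem:avg}
Let $y\ge0$ be locally integrable, $Y(T)=\int_0^Ty$, and $C,\gamma>0$. If $Cy(T)+Y(T)\ge\gamma T$ for all $T$, then $Y(T)\ge\gamma(T-C)$.
\end{lemma}

\begin{proof}
Almost everywhere, $(e^{T/C}Y)'\ge\gamma Te^{T/C}/C$. Integration gives $Y(T)\ge\gamma(T-C+Ce^{-T/C})$.
\end{proof}

\subsection{Properties of an arbitrary policy}

Assume exponential service. Give each task a \emph{credit}, equal to $\alpha_i$ when a task of group $i$ arrives. The credit falls at unit rate while the task travels. It falls by $\ell_j$ when the task completes service at site $j$. It is never allowed to fall below zero. By \eqref{eq:nep}, every task has zero credit when it leaves, whatever the policy does.

For $\theta>0$, let $Z_\theta$ count the tasks with credit above $\theta$. It is nonincreasing in $\theta$ and at most $Z$. Let $G$ be a bounded, nondecreasing, concave function on $\{0,1,\dots\}$ with $G(0)=0$, and write $\Delta G(z)=G(z+1)-G(z)$. Our test function is
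\begin{equation}
\Phi=\int_0^\infty\sum_{r=1}^{Z_\theta}G(r)\,d\theta .
\label{eq:phi}
\end{equation}
It satisfies $0\le\Phi\le\bar\alpha Z\sup G$.

\begin{lemma}\label{lem:drift}
With exponential service, every policy satisfies
\begin{equation*}
\E\Phi(T)\ge\int_0^T\E\big[\Nd\Delta G(Z)-(B+P)\,G(Z)\big]\,dt .
\end{equation*}
\end{lemma}

\begin{proof}
An arrival of group $i$ raises $\Phi$ by $\int_0^{\alpha_i}G(Z_\theta+1)\,d\theta$. Lowering one credit from $\varphi$ to $\varphi'$ lowers $\Phi$ by $\int_{\varphi'}^{\varphi}G(Z_\theta)\,d\theta$, with $Z_\theta$ taken before the change. Travel therefore lowers $\Phi$ at rate at most $PG(Z)$. Since $G(Z_\theta)$ is nonincreasing in $\theta$, a completion at site $j$ lowers $\Phi$ by at most $\int_0^{\ell_j}G(Z_\theta)\,d\theta$. Departures leave $\Phi$ unchanged.

The jumps and their intensities are bounded, so $\E\Phi(T)$ is the expected integral of the drift. The drift is at least
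\begin{multline}
\sum_i\Lambda_i\int_0^{\alpha_i}G(Z_\theta+1)\,d\theta\\
-\sum_j\nu_j\beta_j\int_0^{\ell_j}G(Z_\theta)\,d\theta-PG(Z).
\label{eq:drift}
\end{multline}
Apply Lemma~\ref{lem:cap} with $H(\theta)=G(Z_\theta)$, $\bar H=G(Z)$ and $K=1$. It shows that \eqref{eq:drift} is at least
\begin{equation*}
\sum_i\Lambda_i\int_0^{\alpha_i}\Delta G(Z_\theta)\,d\theta-(B+P)\,G(Z).
\end{equation*}
Concavity gives $\Delta G(Z_\theta)\ge\Delta G(Z)$, and $\sum_i\Lambda_i\alpha_i=\Nd$.
\end{proof}

The delays, capacities and loads enter Lemma~\ref{lem:drift} only through the single number $\Nd$.

\subsection{Price of anarchy}

For $u>0$, define
\begin{equation*}
\Psi(u)=\left(\int_0^1t^{u-1}e^{u(1-t)}\,dt\right)^{-1}.
\end{equation*}

\begin{theorem}\label{th:main}
With exponential service, every policy in every system satisfies
\begin{equation*}
N\ge\Psi(\Nd).
\end{equation*}
For each $u>0$, the infimum of $N$ over all such systems with $\Nd=u$, and over all their policies, equals $\Psi(u)$.
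\end{theorem}

\begin{proof}
Put $u=\Nd$ and, for integers $z\ge0$,
\begin{equation*}
I_z=\int_0^1t^{u+z-1}e^{u(1-t)}\,dt .
\end{equation*}
This sequence is positive, decreasing and convex, because $t^z$ is. Integration by parts gives
\begin{equation}
(u+z)I_z=1+uI_{z+1}.
\label{eq:rec}
\end{equation}
The function $G(z)=1-I_z/I_0$ is admissible in Lemma~\ref{lem:drift} and is at most 1. By \eqref{eq:rec},
\begin{align*}
u\,\Delta G(z)-zG(z)&=\frac{(u+z)I_z-uI_{z+1}}{I_0}-z\\
&=\Psi(u)-z .
\end{align*}
Since $B+P\le Z$ and $\Phi\le\bar\alpha Z$, Lemma~\ref{lem:drift} yields
\begin{equation*}
\bar\alpha\,\E Z(T)+\int_0^T\E Z(t)\,dt\ge\Psi(u)\,T .
\end{equation*}
Lemma~\ref{lem:avg} now gives $N\ge\Psi(u)$.

For tightness, take one group of rate $u$, no cloud and no delays. There is one single-core site of rate $u+1$, and there are $m-1$ single-core sites of rate 1. Sending everything to the fast site gives latency 1, which equals the latency of an empty slow site. This is a NEP with $\Nd=u$.

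Consider the policy that keeps one task on the fast site and as many of the others as possible on slow sites. Then $Z$ is a birth-death chain with birth rate $u$ and, in state $z\ge1$, death rate $u+\min(z,m)$. Its stationary weights are
\begin{equation*}
\prod_{r=1}^z\frac{u}{u+\min(r,m)}\le\Big(\frac{u}{u+1}\Big)^z .
\end{equation*}
By dominated convergence, as $m\to\infty$ its mean tends to that of the chain with death rate $u+z$. Let $p_0$ be the probability that this last chain is empty, and let $\bar z$ be its mean. Balancing births and deaths gives $u=u(1-p_0)+\bar z$, so $\bar z=up_0$. Iterating \eqref{eq:rec} gives
\begin{equation*}
uI_0=\sum_{z\ge0}\prod_{r=1}^z\frac{u}{u+r}=\frac1{p_0}.
\end{equation*}
Hence $\bar z=\Psi(u)$.
\end{proof}

For example, the supremum of $\eta$ is $e-1$ when $\Nd=1$, and $(e^2-3)/2$ when $\Nd=2$.

\begin{corollary}\label{cor:sqrt}
For all $u>0$,
\begin{equation}
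\sqrt{\pi u/2}\le u/\Psi(u)\le1+\sqrt{\pi u/2}.
\label{eq:sandwich}
\end{equation}
With exponential service, every policy therefore satisfies $\eta\le1+\sqrt{\pi\Nd/2}$ and $\eta\le2+\pi N/2$. In neither bound can $\pi/2$ be reduced.
\end{corollary}

\begin{proof}
Substituting $t=e^{-s}$ gives $I_0=\int_0^\infty e^{-uv(s)}ds$, where $v(s)=s-1+e^{-s}\le s^2/2$. This proves the left inequality. Since $e^s-1\ge s\ge\sqrt{2v}$,
\begin{equation*}
\frac{ds}{dv}=1+\frac1{e^s-1}\le1+\frac1{\sqrt{2v}} .
\end{equation*}
Thus $I_0\le1/u+\sqrt{\pi/(2u)}$, which is the right inequality.

Theorem~\ref{th:main} gives the first bound on $\eta$. If $\eta\ge1$, that bound reads $(\eta-1)^2\le\pi\eta N/2$, and division by $\eta$ gives the second. Sharpness follows from \eqref{eq:sandwich} and Theorem~\ref{th:main} as $u\to\infty$.
\end{proof}

We next bound the gain by the size of the infrastructure. Let $D_i$ be the largest finite delay among $d_{i0},\dots,d_{in}$. The \emph{bandwidth-delay product} is
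\begin{equation*}
b=\sum_i\Lambda_iD_i ,
\end{equation*}
the mean number of tasks in transit if each takes its longest available path.

\begin{theorem}\label{th:size}
With exponential service, every policy satisfies
\begin{equation*}
\Nd\le(m+b)\,N+b .
\end{equation*}
For all $m\ge1$ and $b\ge0$, there are systems with these parameters, and static policies, for which $N\to\infty$ and $\eta\to m+b$.
\end{theorem}

\begin{proof}
We may assume $\gamma=\Nd-b>0$. Use \eqref{eq:phi} with different credits. A task of group $i$ holds credit $\varphi_i=(\alpha_i-D_i)^+$ until it completes service, and zero afterwards. By \eqref{eq:nep}, $\varphi_i\le\ell_j$ for every available site $j$, and $\varphi_i=0$ if the cloud is available. As in the proof of Lemma~\ref{lem:drift}, the drift is at least
\begin{multline*}
\sum_i\Lambda_i\left(\int_0^{\varphi_i}G(Z_\theta+1)\,d\theta-\int_0^{\alpha_i}G(Z_\theta)\,d\theta\right)\\
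-B\,G(Z).
\end{multline*}
We have $\sum_i\Lambda_i\varphi_i\ge\gamma$, $\sum_i\Lambda_i(\alpha_i-\varphi_i)\le b$ and $B\le m$. So the drift is at least $\gamma\Delta G(Z)-(m+b)G(Z)$.

Take $G(z)=\min(z,L)$ for an integer $L\ge1$. Then $G(z)\le z$ and $\Delta G(z)\ge1-z/L$. Lemma~\ref{lem:avg} gives $(m+b+\gamma/L)N\ge\gamma$, and we let $L\to\infty$.

For tightness, use the $m$ sites from the proof of Theorem~\ref{th:main}, with total rate $u$. A group of rate $b$, omitted if $b=0$, may also use a cloud with delay 1. The rest of the traffic has no cloud. Sending everything to the fast site is still a NEP, with $\Nd=u$, and the bandwidth-delay product is $b$. Send the first group to the cloud, and send rate $1-u^{-1/2}$ to each slow site. As $u\to\infty$, the cloud and the slow sites hold $O(\sqrt u)$ tasks, while the spare capacity of the fast site tends to $m+b$. Hence $N\sim u/(m+b)$.
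\end{proof}

For $b=0$ we obtain $\eta\le m$. The constant of~\cite{HR,WS} thus holds with several groups, restricted access to sites, and full dynamic control.

\subsection{General service times}

\begin{theorem}\label{th:general}
For arbitrary service distributions of finite variance, every non-preemptive policy satisfies
\begin{equation*}
\Nd\le2e\,KN\left(KN+\tfrac13\right).
\end{equation*}
Conversely, for every such distribution, with $k=(1+C^2)/2$, and every $u\ge k$, there is a system with $\Nd=u$ and a static policy with $N\le1+2\sqrt{ku}$.
\end{theorem}

\begin{proof}
Assume $N<\infty$, and put
\begin{equation*}
h=\frac{1}{KN+1/3},\qquad f(z)=z-\frac{1-e^{-hz}}{h}.
\end{equation*}
On $[0,\infty)$ the function $f$ is convex, with $f(0)=0$ and $0\le f'\le1$.

Each task now has a credit and a weight, initially $\alpha_i$ and 1. When it starts a service of length $S$ at site $j$, its credit is first cut to $\min(\alpha_i,\ell_j)$. Its weight then jumps to $\nu_jS$, and falls to zero at rate $\nu_j$ during the service. A task that leaves through the cloud has its credit cut to zero as it leaves. Let $w_\theta$ be the total weight of the tasks with credit above $\theta$, and let $w$ be the total weight of all tasks. Set
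\begin{equation*}
\Phi=\int_0^\infty f(w_\theta)\,d\theta\le\bar\alpha w .
\end{equation*}
We account for the changes of $\Phi$.

\emph{Credit cuts.} A cut lowers $\Phi$ by at most its size. By \eqref{eq:nep}, this is at most the travel time that the task needs before it can leave. It is also at most $\bar\alpha$. The cuts up to time $T$ therefore cost at most $\int_0^TP\,dt+\bar\alpha Z(T)$.

\emph{Weight jumps.} The new weight has conditional mean 1. By Jensen's inequality, the expected change of $\Phi$ is nonnegative.

\emph{Service and arrivals.} Service lowers $\Phi$ at rate at most $\sum_j\nu_j\beta_j\int_0^{\ell_j}f'(w_\theta)\,d\theta$. By Lemma~\ref{lem:cap} with $\bar H=1$, the combined drift of service and arrivals is at least
\begin{equation*}
\sum_i\Lambda_i\int_0^{\alpha_i}\!\big[f(w_\theta+1)-f(w_\theta)-f'(w_\theta)\big]d\theta-KB .
\end{equation*}
The bracket equals $h\int_0^1(1-s)e^{-h(w_\theta+s)}ds$. The density $2(1-s)$ has mean $1/3$, and $w_\theta\le w$. By Jensen's inequality, the bracket is at least
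\begin{equation*}
\frac h2e^{-h(w+1/3)}=\frac{h}{2e}e^{-h(w-KN)}\ge\frac h{2e}(1+hKN-hw).
\end{equation*}

Write $\gamma=h\Nd/(2e)$ and $y(t)=\E[\gamma h\,w(t)+KZ(t)]$. Adding the three contributions and using $P+KB\le KZ$, we get
\begin{equation*}
\bar\alpha\,\E[w(T)+Z(T)]+\int_0^Ty\ge\gamma(1+hKN)\,T .
\end{equation*}
The first term is at most a constant times $y(T)$, so Lemma~\ref{lem:avg} gives
\begin{equation}
\liminf_{T\to\infty}\frac1T\int_0^Ty\ge\gamma(1+hKN).
\label{eq:ylow}
\end{equation}

It remains to compare $w$ with $Z$. A service started at site $j$ before time $T$ adds at most $\nu_jS^2/2$ to $\int_0^Tw$, and $\E[\nu_jS^2/2]=k_j\E S$. The sum of the service times started before $T$ equals $\int_0^TB$ plus the service unfinished at $T$. The latter is at most $\sqrt{m\sum S^2}$, with the sum taken over the same services. Its mean is $O(\sqrt T)$, since each arrival starts at most one service. Hence
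\begin{equation*}
\int_0^T\E w\le K\int_0^T\E Z+O(\sqrt T).
\end{equation*}
The left side of \eqref{eq:ylow} is therefore at most $\gamma hKN+KN$. It follows that $\gamma\le KN$, which is the claimed bound.

For the converse, take one single-core site at zero distance. Choose the arrival rate so that its mean population is $u$, and add a cloud whose delay equals its mean sojourn time. Using only the site is a NEP. Now send each task to the cloud with probability $q$. The cloud holds $qu$ tasks, and by the Pollaczek--Khinchine formula the site holds at most $1+k/q$. Choose $q=\sqrt{k/u}$.
\end{proof}

Some restriction on the policy is necessary here. Take one server and Pareto service times with tail index $a\in(2,3)$. As the utilization $\rho$ tends to 1, FCFS holds order $(1-\rho)^{-1}$ tasks. Preemptive shortest-remaining-time scheduling holds order $(1-\rho)^{-(a-2)/(a-1)}$ tasks~\cite{BG}, which is less than the square root.

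\section{Special cases}\label{SPECIAL}

With \textbf{static policies}, we can also allow a task to visit several servers. Consider a network of $m\ge1$ M/M/1 queues. Each group has finitely many routes, each consisting of a sequence of queues and a fixed delay. A NEP uses only routes of minimum mean latency. Let $D_i$ be the largest fixed delay of a route of group $i$, and again $b=\sum_i\Lambda_iD_i$. Let $N^\star$ be the mean population under the best static allocation.

\begin{theorem}\label{th:static}
Over all such networks with given $m$ and $b$, the supremum of $\Nd/N^\star$ is $m+b$.
\end{theorem}

\begin{proof}
The lower bound is the example in Theorem~\ref{th:size}. For the upper bound, let $n_j=x_j/(\mu_j-x_j)$, and let $\rho_j$ be the utilization of queue $j$ at the optimum. Let $P^\dagger$ and $P^\star$ be the mean numbers in transit at the NEP and at the optimum. Pricing the optimal flows at the NEP latencies gives
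\begin{equation}
\Nd=P^\dagger+\sum_jn_j\le P^\star+\sum_j\rho_j(1+n_j).
\label{eq:vi}
\end{equation}
With $\rho=\max_j\rho_j$, this implies $(1-\rho)\Nd\le P^\star+m\rho$. Put $r=\rho/(1-\rho)$. Then $N^\star\ge r+P^\star$ and $P^\star\le b$, so
\begin{align*}
\Nd&\le(1+r)P^\star+mr\\
&\le(m+P^\star)(r+P^\star)\le(m+b)N^\star .\qedhere
\end{align*}
\end{proof}

Inequality \eqref{eq:vi} also yields the static counterpart of Theorem~\ref{th:main}, by the argument of~\cite{R03,R16,CSS}. Subtracting $N^\star=P^\star+\sum_j\rho_j/(1-\rho_j)$ and maximizing over each $\rho_j$ gives $\Nd-N^\star\le\sum_j(\sqrt{1+n_j}-1)^2$. The summand is increasing and superadditive in $n_j$, so
\begin{equation}
N^\star\ge2\sqrt{1+\Nd}-2 .
\label{eq:staticlaw}
\end{equation}

\vspace{2mm}
With \textbf{one edge server and a cloud}, \eqref{eq:staticlaw} is an equality. Let one group of rate $u$ have an exponential server of rate $u+1$ at zero distance, and a cloud with delay 1. Then $\Nd=u$. Leaving spare capacity $s$ at the edge gives population $(u+1)/s+s-2$, whose minimum is $2\sqrt{1+u}-2$. Comparing with \eqref{eq:sandwich}, for large $\Nd$ the worst-case dynamic gain is only $\sqrt{2\pi}\approx2.5$ times the worst-case static gain.

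This example also qualifies the observation in~\cite{Mancuso} that the PoA tends to be small unless the system is overloaded. Replace the cloud by a server at distance 1, and let its rate grow. The overall utilization tends to zero, while the static PoA of these two servers tends to $(1+\sqrt{1+u})/2$, which is unbounded in $u$. Low overall utilization is thus no guarantee, whereas a small population is.

\vspace{2mm}
With a \textbf{dispatcher that cannot migrate tasks}, Theorem~\ref{th:main} still applies, but our extremal policy is no longer available. In the last example, send a task to the cloud exactly when the edge holds $L$ tasks. The edge is then an M/M/1/$L$ queue with decreasing state probabilities, so $N\le L/2+u/(L+1)$. Taking $L=\lceil\sqrt{2u}\rceil-1$ gives $N\le\sqrt{2u}$. For such dispatchers, the asymptotic constant in front of $\sqrt{\Nd}$ lies between $\sqrt{2/\pi}$ and $\sqrt2$.

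\section{Conclusions}\label{CONCS}

With Poisson arrivals and exponential service, the largest gain that non-anticipating control without replication can achieve over selfish server selection is exactly $\Nd/\Psi(\Nd)$, for every equilibrium population $\Nd$. A provider can measure $\Nd$ as the total rate times the mean latency, so the bound can be evaluated without knowing any capacity or distance. In terms of the infrastructure, the worst-case factor for large populations is the number of cores plus the bandwidth-delay product.

We have not determined the best constants for general service times or for dispatchers that cannot migrate tasks. Our bounds for tasks that visit several servers cover static policies only.

\end{document}
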